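# Sharp Exponential Cost of Minimax Feedback for Parabolic Systems Constrained at Finitely Many Points

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a symmetric parabolic equation with smooth coefficients in a smooth bounded domain of dimension $N\ge2$. It is driven by an unknown distributed disturbance bounded by one and by Dirichlet controls on an arbitrary open part of the boundary. The state starts at rest and must stay within $\varepsilon$ of zero at finitely many interior points. We prove that, as $\varepsilon\to0$, the least amplitude of a causal regulator that achieves this for all disturbances is $\exp((\rho^2+o(1))/(\pi\varepsilon))$. Here $\rho$ is the largest geodesic distance from a constrained point to the controls. If the regulator observes only the constrained points, the exponent is multiplied by a constant $\gamma_N\ge2$, given by an extremal problem that depends only on the dimension. Linear regulators attain both exponents. If the constraints start at a positive time, these exponents are unchanged, whereas the open-loop exponent is zero.

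**Keywords:** Parabolic equations, Dirichlet boundary controls, uncertain disturbances, state constraints, minimax feedback, unique continuation, corona theorem.

## 1 Introduction

The subject of this paper is the price of robustness in the boundary control of a diffusion. Mordukhovich and Zhang [13] considered a parabolic equation with an unknown bounded source, bounded Dirichlet controls, and pointwise state constraints. Assuming feasibility, they derived necessary conditions for open-loop saddle points. The application behind their work, regulation of a groundwater level, calls for more. It needs a *regulator* that observes the level at a point and keeps it within given bounds for *every* disturbance.

For disturbances and controls depending only on time, Mordukhovich [10, 11] designed suboptimal three-position regulators. Mordukhovich and Seidman [12] recast the problem as a game for convolution systems and gave conditions for winning and losing. These works do not determine how large the controls must be for a small tolerance, or how much is lost by observing only a point.

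We answer both questions to exponential order. Suppose that the disturbance is bounded by one and that we require $|y(t,x_j)|\le\varepsilon b_j$ for $j=1,\dots,m$ and $T_0\le t<T$. Let $\rho_j$ be the geodesic distance from $x_j$ to the controlled part of the boundary, and put

$$\kappa:=\max_j\frac{\rho_j^2}{\pi b_j}.\tag{1.1}$$

Under hypotheses (H1)–(H3) below, Theorem 6.2 gives the following limits for the least control amplitude $V(\varepsilon)$.

| Information available to the controller | $\lim_{\varepsilon\to0}\varepsilon\log V(\varepsilon)$ |
|---|---|
| the whole disturbance, in advance | $\kappa$ if $T_0=0$, and $0$ if $T_0>0$ |
| the past of the state | $\kappa$ |
| the past of $y(\cdot,x_1),\dots,y(\cdot,x_m)$ | $\gamma_N\kappa$ |

Here $\gamma_N:=\sup\{Y(1,0)\mid Y\in\mathcal Y\}$, where $\mathcal Y$ consists of the continuous functions on $\mathbf R\times\mathbf R^N$ that are radial in $x$ and satisfy

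$$|Y_t-\Delta Y|\le1,\qquad Y(t,0)=0\ \text{ for } t\le0,\qquad Y=O(1+|t|+|x|^2).\tag{1.2}$$

The inequality is understood in distributions. We show that $\gamma_N\ge2$ and that $\gamma_N$ has order $\sqrt N$, but we have no closed formula for it.

The lower bounds cover all nonlinear regulators with memory. No geometric control condition is imposed, and minimizing geodesics may run along the boundary or through other constrained points. Our upper bounds use controls that vary along the boundary, as in [13]. Unlike [13], we constrain only finitely many points. Some such restriction is necessary: integrating the equation against a test function shows that small tolerances are infeasible on any open set.

The paper proceeds as follows. Section 2 formulates the problem and applies the splitting of [13].

Section 3 studies the transfer function from the boundary to the constrained points. We decouple these points with the optimal exponential loss by means of Tataru's unique continuation theorem [16]. The passage from heat to wave equations is classical and was applied to tracking in [3].

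Section 4 shows that controls of size $e^L$ act at $x_j$ as a *pure delay* of length $\rho_j^2/(\pi L)$. The closest results known to us concern open-loop tracking. Bárcena-Petisco and Zuazua [3] bounded the cost of tracking a Lipschitz flux on an interval by $\exp(C\varepsilon^{-1/s})$ for every $s<1$, and they listed sharp and multidimensional estimates as open. Exactly trackable outputs are described by Hardy space methods in [4] for an interval and in [8] for Grushin equations on a rectangle. Qualitative tracking at interior points of an interval is treated in [2]. In our setting the transfer function is not explicit and its minors may have zeros, which we handle with the matrix corona theorem [17]. The use of Poisson integrals to limit feedback performance goes back to Bode; see [5].

Section 5 determines how well the disturbed state can be forecast across the delay. It combines the duality of optimal recovery [9] with a blow-up argument of the kind used for free boundary problems.

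Section 6 joins the forecast and the delay, in the manner of Smith's predictor [15], and proves the main theorem.

Throughout, $*$ denotes convolution in time and a hat denotes the Laplace transform. Functions given for $t\ge0$ are extended by zero, and constants $C$ may change from line to line.

## 2 Problem Formulation and Information Patterns

Fix $0\le T_0<T\le\infty$ and consider the system

$$\begin{cases}y_t+Ay=w&\text{in }Q:=(0,T)\times\Omega,\\ y(0,\cdot)=0&\text{in }\Omega,\\ y=u&\text{on }\Sigma:=(0,T)\times\Gamma\end{cases}\tag{2.1}$$

with the state constraints

$$|y(t,x_j)|\le\varepsilon b_j\qquad\text{for }T_0\le t<T,\ \ j=1,\dots,m.\tag{2.2}$$

Our standing hypotheses are these.

**(H1)** $\Omega\subset\mathbf R^N$, $N\ge2$, is a bounded connected open set with $C^\infty$ boundary $\Gamma$.

**(H2)** $A=-\sum\partial_i(a_{ik}\partial_k)+a_0$ has real coefficients in $C^\infty(\overline\Omega)$. The matrix $(a_{ik})$ is symmetric and positive definite on $\overline\Omega$, and $a_0\ge0$.

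**(H3)** $\Gamma_0\subset\Gamma$ is nonempty and relatively open, $K=\{x_1,\dots,x_m\}$ consists of distinct points of $\Omega$, and $b_j>0$.

The disturbances form the unit ball $W_{ad}$ of $L^\infty(Q)$. A *control* is a function $u\in L^\infty(\Sigma)$ vanishing outside $(0,T)\times\Gamma_0$. Let $d$ be the distance defined by paths in $\overline\Omega$ and the metric $(a_{ik})^{-1}$, and put $\rho_j:=d(x_j,\Gamma_0)$.

Following [13], write the mild solution as $y=y_1+y_2$, where $y_1$ corresponds to $u=0$ and $y_2$ to $w=0$. Let $p_j(t,x)$ be the Dirichlet heat kernel of $A$ with pole $x_j$. Put $h_j:=-\partial_\nu p_j$ on $\Gamma$, where $\partial_\nu$ is the conormal derivative. Then $y(\cdot,x_j)=f_j+\mathcal L_ju$ with

$$f_j:=y_1(\cdot,x_j)=\int_\Omega p_j*w\,dx,\qquad \mathcal L_ju:=y_2(\cdot,x_j)=\int_\Gamma h_j*u\,d\xi.$$

Let $4\omega>0$ be the first Dirichlet eigenvalue of $A$. We use the standard facts that $p_j\ge0$, that $\|p_j(t)\|_{L^1}\to1$ as $t\downarrow0$, and that

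$$\|p_j(t)\|_{L^1}\le\min\{1,Ce^{-4\omega t}\},\qquad\|\partial_t^2p_j(t)\|_{L^1}\le Ct^{-2},\qquad|h_j|\le Ce^{-4\omega t}.\tag{2.3}$$

The second estimate expresses the bounded analyticity of the semigroup on $L^1(\Omega)$; see [14, Chapters 6 and 7].

**2.1. Definition.** A *strategy* is a map $\mathcal U$ from $W_{ad}$ to controls. It is *feasible* if (2.2) holds for every pair $(\mathcal Uw,w)$.

- It is *causal* if $w=w'$ on $(0,t)$ implies $\mathcal Uw=\mathcal Uw'$ on $(0,t)$.
- It is a *sensor strategy* if the same conclusion holds whenever $w$ and $w'$ produce the same functions $f_1,\dots,f_m$ on $[0,t]$.

Let $V_0(\varepsilon)\le V_1(\varepsilon)\le V_2(\varepsilon)$ be the infima of $\sup_w\|\mathcal Uw\|_{L^\infty(\Sigma)}$ over all feasible strategies, the feasible causal strategies, and the feasible sensor strategies, respectively.

Thus $V_0$ is the cost of the best open-loop control under the worst disturbance. A state feedback whose closed loop is uniquely solvable on each time interval generates a causal strategy. If it uses only the past of $y(\cdot,x_j)$, $j=1,\dots,m$, it generates a sensor strategy, because $w$ then enters the loop only through the $f_j$. Conversely, a regulator can compute $y_2$ from its own past action. It can therefore recover $y_1$, or the $f_j$, from its measurements.

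**2.2. Lemma.** *There is $M$ such that, for all $w\in W_{ad}$ and all $j$, the function $f=f_j$ satisfies*

$$|f(t)|\le M,\qquad|f(t+h)-2f(t)+f(t-h)|\le Mh\qquad(t\in\mathbf R,\ h>0).\tag{2.4}$$

**Proof.** Extend $w$ by zero if $T<\infty$. The first bound follows from (2.3). The $L^1(\Omega)$ norm of $p_j(t+h)-2p_j(t)+p_j(t-h)$ is zero for $t<-h$, at most $4$ for $t\le2h$, and at most $Ch^2(t-h)^{-2}$ for $t>2h$. Its integral over $t$ is therefore $O(h)$. □

## 3 Properties of the Boundary Transfer Function

We link the Laplace variable $s$ to a second variable $\zeta$ by $s=\zeta^2-2\omega$. Put

$$\sigma:=\sqrt\omega/2,\qquad\Pi:=\{\operatorname{Re}\zeta>\sigma\},\qquad\mathbb H:=\{\operatorname{Re}s>-\omega\}.$$

For $s\in\mathbb H$, the principal root $\zeta=\sqrt{s+2\omega}$ belongs to

$$\mathcal R:=\{|\arg\zeta|\le\pi/4,\ \operatorname{Re}\zeta\ge2\sigma\}.$$

Since $A-2\omega\ge0$, we have $\|(A+s)^{-1}\|_{L^2\to L^2}\le\sigma^{-2}$ for $\zeta\in\Pi$. Consider

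$$G_j:=(A+s)^{-1}\delta_{x_j}=\sum_{k<n}(-s)^kA^{-k-1}\delta_{x_j}+(-s)^n(A+s)^{-1}A^{-n}\delta_{x_j}$$

with a fixed large $n$. By elliptic regularity, $G_j$ is holomorphic on $\Pi$. It is $O(|\zeta|^{2n})$ in $L^1(\Omega)$, and also in $C^{N+2}$ on compact subsets of $\overline\Omega\setminus\{x_j\}$. The function $P_j:=-\partial_\nu G_j$ equals $\hat h_j$ on $\mathbb H$.

Let $E$ be the closure of $C_c^\infty(\Gamma_0;\mathbf C)$ in $H^N(\Gamma)$. This Hilbert space is embedded in $C(\Gamma)$, and its elements vanish outside $\Gamma_0$. The *transfer function* is

$$H(s):E\to\mathbf C^m,\qquad(H\phi)_j:=\int_\Gamma P_j\phi\,d\xi.$$

Let $\mathcal P$ be the algebra of holomorphic functions of polynomial growth on $\Pi$. Each $F\in\mathcal P$ is the Laplace transform, in $\zeta$, of a distribution supported in $[0,\infty)$. Denote the left end of its support by $\operatorname{ord}F$. By the Paley–Wiener theorem,

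$$\operatorname{ord}F\ge r\iff e^{r\zeta}F\in\mathcal P.$$

**3.1. Proposition.** *(i) For $r<\rho_j$ one has $\sup_{\Gamma_0}|P_j|\le C_re^{-r\operatorname{Re}\zeta}$ on $\mathbb H$. In particular, $H$ is bounded on $\mathbb H$.*

*(ii) Let $c_1,\dots,c_m\in\mathcal P$ satisfy $\operatorname{ord}\sum_ic_i(H\phi)_i\ge r$ for every $\phi\in C_c^\infty(\Gamma_0)$. Then $\operatorname{ord}c_j\ge r-\rho_j$ for each $j$.*

**Proof.** For large $l$, let $W(t,x)$ be the inverse transform in $\zeta$ of $\zeta^{-l}\sum c_iG_i$. It is continuous in $t$ with values in $L^1(\Omega)$ and is $C^2$ on $\mathbf R\times(\overline\Omega\setminus K)$. It vanishes for $t\le0$ and on $\Gamma$. Moreover,

$$W_{tt}+(A-2\omega)W=\sum_i\check c_i(t)\delta_{x_i},\tag{3.1}$$

where $\check c_i$ is the inverse transform of $\zeta^{-l}c_i$.

For (i), take $c_i=\delta_{ij}$. Finite speed of propagation gives $\partial_\nu W=0$ on $\Gamma_0$ for $t<\rho_j$, and the inversion formula gives $|\partial_\nu W|\le Ce^{3\sigma t/2}$. Hence $\sup_{\Gamma_0}|P_j|\le C|\zeta|^le^{-\rho_j\operatorname{Re}\zeta}$ on $\mathcal R$, which proves (i).

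In (ii), the Cauchy data of $W$ vanish on $(-\infty,r)\times\Gamma_0$. We use Tataru's theorem [16] in the form of [7, Theorem 3.16]. It concerns a homogeneous wave equation with smooth time-independent coefficients on a smooth compact connected manifold with boundary. A solution with zero Cauchy data on $(-\infty,r)\times\Gamma_0$ vanishes wherever $t+\operatorname{dist}(x,\Gamma_0)<r$.

Apply this to $\overline\Omega$ with small balls around $K$ removed, and let the radii tend to zero. Since $N\ge2$, a path can avoid $K$ with arbitrarily little extra length. Thus $W(t,x)=0$ if $x\notin K$ and $t+d(x,\Gamma_0)<r$. As $W$ is locally integrable, it vanishes as a distribution near $(t,x_j)$ for $t<r-\rho_j$. By (3.1), so does $\check c_j$. □

The next estimate has a nonoptimal exponent but holds at every frequency.

**3.2. Proposition.** *There is $C_0$ such that $\|H(s)^*c\|_E\ge e^{-C_0|\zeta|}|c|$ for all $s\in\mathbb H$ and $c\in\mathbf C^m$.*

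**Proof.** Let $|c|=1$, $G:=\sum\bar c_iG_i$, and $P:=-\partial_\nu G$. If $P=0$ on $\Gamma_0$, elliptic unique continuation gives $G=0$ a.e., which contradicts $c\ne0$. By compactness, it remains to consider large $|\zeta|$.

*Step 1.* On a small fixed ball $O_j$ centered at $x_j$, we construct $v_j$ such that

$$(A+s)v_j=0,\qquad v_j(x_j)=1,\qquad\|v_j\|_{H^1(O_j)}\le e^{C|\zeta|}.\tag{3.2}$$

Let $\psi$ be the distance to a point near $x_j$ but outside $\overline{O_j}$. Then $\psi$ is smooth on $\overline{O_j}$, and $|\nabla\psi|_A^2:=\sum a_{ik}\partial_i\psi\,\partial_k\psi=1$. Consequently,

$$e^{-\zeta\psi}(A+s)e^{\zeta\psi}=A-2\omega-\zeta\mathcal T,$$

where $\mathcal T$ is a nonvanishing real vector field plus a smooth function.

Solve the transport equations $\mathcal T\alpha_0=0$ with $\alpha_0(x_j)=1$, and $\mathcal T\alpha_k=(A-2\omega)\alpha_{k-1}$ for $1\le k\le N$. For $\alpha:=\sum\zeta^{-k}\alpha_k$ we obtain

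$$(A+s)(e^{\zeta\psi}\alpha)=F:=\zeta^{-N}e^{\zeta\psi}(A-2\omega)\alpha_N.$$

Let $v\in H_0^1(O_j)$ solve $(A+s)v=-F$. Put $\varpi:=e^{-(\operatorname{Re}\zeta-1)\psi}$ and

$$I:=\int_{O_j}(|\nabla v|_A^2+|\zeta|^2|v|^2)\varpi^2\,dx.$$

Test the equation with $\bar\zeta\bar v\varpi^2$ and take real parts. The principal terms give $(\operatorname{Re}\zeta)I$, and the cross term has modulus at most $(\operatorname{Re}\zeta-1)I$. Hence

$$(1-2\omega/|\zeta|)I\le\|\varpi F\|_{L^2}I^{1/2}.$$

It follows that $\tilde v:=e^{-\zeta\psi}v$ is $O(|\zeta|^{-N})$ in $H^1$. It satisfies $(A-2\omega)\tilde v=\zeta\mathcal T\tilde v-e^{-\zeta\psi}F$, so each further derivative costs one factor $|\zeta|$. Thus $\tilde v=O(|\zeta|^{-1})$ in $H^N$, and hence uniformly. Normalizing $e^{\zeta\psi}(\alpha+\tilde v)$ at $x_j$ gives (3.2).

*Step 2.* We may take the balls $O_j$ to have disjoint closures in $\Omega$. Let $\chi_j\in C_c^\infty(O_j)$ equal one near $x_j$. Then

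$$\bar c_j=\int G\,(A+s)(\chi_jv_j)\,dx=\int G\,[A,\chi_j]v_j\,dx.$$

Hence $1\le e^{C|\zeta|}\|G\|_{L^2(F_0)}$ for a fixed compact set $F_0\subset\Omega\setminus K$.

Let $\Omega'\supset F_0$ be $\Omega$ with small closed balls around $K$ removed, and let $\Gamma_1\Subset\Gamma_0$ be nonempty and open. The function $Z:=e^{i\zeta t}G(x)$ solves the fixed elliptic equation $-Z_{tt}+(A-2\omega)Z=0$ in $(-2,2)\times\Omega'$ and vanishes on $\Gamma_1$. Interior Hölder stability for the Cauchy problem [1, Theorem 1.7] gives, with fixed $C$ and $\vartheta\in(0,1)$,

$$\|Z\|_{L^2((-1,1)\times F_0)}\le C\|Z\|_{H^2((-2,2)\times\Omega')}^{1-\vartheta}\|\partial_\nu Z\|_{L^2((-2,2)\times\Gamma_1)}^{\vartheta}.$$

Therefore $\|P\|_{L^2(\Gamma_1)}\ge e^{-C|\zeta|}$. Finally, test $H^*c$ with $\chi\bar P$, where $0\le\chi\in C_c^\infty(\Gamma_0)$ equals one on $\Gamma_1$. Since $\|\chi\bar P\|_E$ grows at most polynomially, the assertion follows. □

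For $z_k\ne0$, define

$$\beta_k(z):=\frac{(z-z_k)(z-\bar z_k)}{(z+|z_k|)^2}=1-\frac{2z(|z_k|+\operatorname{Re}z_k)}{(z+|z_k|)^2}.$$

Direct computation gives

$$\begin{aligned}&|\beta_k|\le1,\quad|1-\beta_k|\le4|z_k|/|z|&&\text{if }\operatorname{Re}z\ge0,\\&|\beta_k'|\le48/|z_k|&&\text{if }\operatorname{Re}z\ge-|z_k|/2.\end{aligned}\tag{3.3}$$

These factors will be evaluated at $z=\zeta^2=s+2\omega$. Let $e_1,\dots,e_m$ be the standard basis of $\mathbf C^m$.

**3.3. Proposition.** *Let $r_j>\rho_j$ for each $j$. There are a possibly finite or empty sequence $(z_k)$ with $\sum|z_k|^{-1/2}<\infty$ and holomorphic maps $\Lambda_j:\mathbb H\to E$ such that*

$$H\Lambda_j=Be_j,\qquad\|\Lambda_j\|_E\le Ce^{r_j\operatorname{Re}\zeta},\qquad\text{where }B:=\prod_k\beta_k.$$

**Proof.** *Step 1.* We find an $E$-valued holomorphic function $\Psi_j$ of polynomial growth on $\Pi$ and $D_j\in\mathcal P$ such that

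$$H\Psi_j=D_je_j,\qquad\operatorname{ord}D_j<r_j.\tag{3.4}$$

We may suppose that $j=m$. Let $\lambda$ be the infimum of $\operatorname{ord}\det((H\phi_k)_i)_{i,k<m}$ over $\phi_1,\dots,\phi_{m-1}\in C_c^\infty(\Gamma_0)$, an empty determinant being one. It is finite because $H(s)$ is onto by Proposition 3.2. Fix $\phi_1,\dots,\phi_{m-1}$ whose determinant $c_m$ has order less than $\lambda+r_m-\rho_m$.

For any $\phi_m$, expansion along the last column gives

$$D:=\det((H\phi_k)_i)_{i,k\le m}=\sum_ic_i(H\phi_m)_i,$$

with $c_i$ independent of $\phi_m$. By Proposition 3.1(ii), some $\phi_m$ makes $\operatorname{ord}D<\lambda+r_m$.

The cofactors $c_k'$ of the last row have order at least $\lambda$, by the definition of $\lambda$. Also $H\sum c_k'\phi_k=De_m$. Multiplying this identity by $e^{\lambda\zeta}$ proves (3.4).

*Step 2.* Fix $j$ and choose $l$ so that $\zeta^{-l}D_j$ is bounded. Its zeros $\zeta_k$, counted with multiplicity, satisfy the Blaschke condition $\sum(\operatorname{Re}\zeta_k-\sigma)|\zeta_k|^{-2}<\infty$. Factorization and the Herglotz representation [6, Chapters I and II] give

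$$|\zeta^{-l}D_j|=Ce^{-r_0\operatorname{Re}\zeta-h(\zeta)}\prod_k\mathfrak b_k,\qquad\mathfrak b_k:=\frac{|\zeta-\zeta_k|}{|\zeta+\bar\zeta_k-2\sigma|}.$$

Here $h\ge0$ on $\Pi$ and $h=o(|\zeta|)$ on $\mathcal R$. In particular, $r_0\le\operatorname{ord}D_j<r_j$.

Select the zeros with $|\arg\zeta_k|\le\pi/3$ and $\operatorname{Re}\zeta_k\ge3\sigma/2$. They satisfy $\operatorname{Re}\zeta_k-\sigma\ge|\zeta_k|/6$, so the sum of $|\zeta_k|^{-1}$ over them is finite. Put $z_k:=\zeta_k^2$ for the selected zeros and $\beta_k:=1$ for the others. We claim that on $\mathcal R$

$$\log\frac{|\beta_k|}{\mathfrak b_k}\le C\,\frac{|\zeta|(\operatorname{Re}\zeta_k-\sigma)}{|\zeta|^2+|\zeta_k|^2}.\tag{3.5}$$

For a small fixed $c>0$, every unselected zero satisfies $|\zeta-\zeta_k|\ge c(|\zeta|+|\zeta_k|)$ on $\mathcal R$. Whenever this inequality holds, (3.5) follows from $|\beta_k|\le1$ and

$$\mathfrak b_k^{-2}=1+4(\operatorname{Re}\zeta-\sigma)(\operatorname{Re}\zeta_k-\sigma)|\zeta-\zeta_k|^{-2}.$$

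Otherwise $\zeta_k$ is selected and $|\zeta|$ is comparable to $|\zeta_k|$. Then $|\beta_k|\le C|\zeta-\zeta_k|/|\zeta|\le C\mathfrak b_k$, while the fraction on the right of (3.5) is bounded below. This proves the claim.

By dominated convergence, the right sides of (3.5) sum to $o(|\zeta|)$. Form $B$ from the selected zeros of all the $D_j$. Then $B/D_j$ is holomorphic on $\mathbb H$ and bounded by $Ce^{r_0\operatorname{Re}\zeta+o(|\zeta|)}$. Take $\Lambda_j:=B\Psi_j/D_j$. □

## 4 Boundary Controls of Exponential Size and Pure Delay

For $\operatorname{Re}z>0$, put

$$\Phi(z):=\frac{2z}{\pi}\int_2^\infty\frac{\sqrt{y/2}-1}{y^2+z^2}\,dy.$$

Its real part is the Poisson integral of $(\sqrt{|y|/2}-1)^+$, while $\operatorname{Re}\sqrt z$ is the Poisson integral of $\sqrt{|y|/2}$. Also $\int_2^\infty(\sqrt{y/2}-1)y^{-2}dy=1/2$. Hence

$$\operatorname{Re}\Phi(z)\ge(\operatorname{Re}\sqrt z-1)^+,\qquad\Phi(z)=z/\pi+O(|z|^3)\ \text{ as }z\to0.\tag{4.1}$$

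We first show that a response of moderate size cannot start early.

**4.1. Proposition.** *Fix $j$ and $\theta>0$, and let $L_n\to\infty$. Let $u_n$ be controls with $\|u_n\|_{L^1((0,\theta)\times\Gamma)}\le e^{L_n}$. Suppose that $v_n(t):=L_n(\mathcal L_ju_n)(t/L_n)$ satisfies $|v_n(t)|\le C(1+t)$ on $[0,\theta L_n]$. Then $v_n\to0$ weakly-star in $L^\infty(0,\rho_j^2/\pi)$.*

**Proof.** Write $L=L_n$ and set $u_n=0$ after time $\theta$. By (2.3), $|v_n|\le CLe^L$ everywhere. Hence $|v_n(t)|\le Ce^{2t/\theta}$ for all $t\ge0$, and the functions $F_n(z):=\hat v_n(z+1+2/\theta)$ are uniformly bounded for $\operatorname{Re}z\ge0$.

Let $0<r<\rho_j$ and $L':=L+2\log L$. Since $\hat v_n(s)=L^2\widehat{\mathcal L_ju_n}(Ls)$, Proposition 3.1(i) and the uniform bound give

$$|F_n(iy)|\le C\exp\big(-(r\sqrt{L|y|/2}-L')^+\big).$$

The Poisson inequality for $\log|F_n|$ and (4.1) yield

$$|F_n(z)|\le C\exp\big(-L'\operatorname{Re}\Phi(r^2Lz/L'^2)\big)\longrightarrow Ce^{-r^2\operatorname{Re}z/\pi}.$$

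By the Paley–Wiener theorem, every weak-star cluster point of $e^{-2t/\theta}v_n$ vanishes on $(0,r^2/\pi)$. Let $r\uparrow\rho_j$. □

The same delay can be realized at one point while the other points remain exactly at rest.

**4.2. Theorem.** *Fix $j$ and $\eta>0$. For every small $\tau>0$, there are a real continuous $q:[0,\infty)\to E$ and $k\in L^1(0,\infty)$ such that*

$$\mathcal L_iq=0\ \ (i\ne j),\qquad\mathcal L_jq=\delta_\tau+k''\ \text{ in }\mathcal D'(\mathbf R),$$

$$\int_0^\infty\|q(t)\|_{L^\infty(\Gamma)}dt\le\exp\frac{(1+\eta)\rho_j^2}{\pi\tau},\qquad\|k\|_{L^1}=o(\tau^2)\ \text{ as }\tau\to0.$$

**Proof.** Fix a small $\delta>0$ and put

$$r:=(1+\delta)\rho_j,\qquad L:=\frac{(1+\delta)r^2}{\pi\tau},\qquad R:=1+\max_i\rho_i.$$

Apply Proposition 3.3 with $r_j\in(\rho_j,r)$ and $r_i=R$ for $i\ne j$. All estimates below hold for large $L$. In the factors $e^{C\delta L}$, the constant $C$ is independent of $\delta$, and these factors absorb multiplicative constants that depend on $\delta$.

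*Step 1: removal of the low zeros.* Write $B=B^-B^+$, where $B^-$ contains the factors with $|z_k|\le\delta^2L^2$. Since $\sum|z_k|^{-1/2}<\infty$, there are $o(L)$ such factors, and

$$S:=\sum_{|z_k|>\delta^2L^2}|z_k|^{-1}=o(1/L).\tag{4.2}$$

If $s\in\mathbb H$ and $|\zeta|\ge3\delta L$, each factor of $B^-$ has modulus at least $5/9$ by (3.3). Hence $|B^-|\ge e^{-\delta L}$ there. For $|\zeta|\le3\delta L$ we have Proposition 3.2. Together these show that the uniformly bounded operator function

$$F(s):E\oplus\mathbf C^m\to\mathbf C^m,\qquad F(X,Y):=e^{-R\zeta}HX+B^-Y,$$

satisfies $FF^*\ge e^{-C\delta L}I$ on $\mathbb H$.

We use the following consequence of the matrix corona theorem [17, Theorem 0.1]. Let $F$ be holomorphic on the disk, with values in the operators from a separable Hilbert space to $\mathbf C^m$, and let $\vartheta^2I\le FF^*\le I$. Then $FZ=e_j$ has a holomorphic solution with $\|Z\|_\infty\le C_m\vartheta^{-m-2}$.

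After a conformal mapping, this gives holomorphic $X,Y$ on $\mathbb H$ with

$$e^{-R\zeta}HX+B^-Y=e_j,\qquad\|X\|_E+|Y|\le e^{C\delta L}.$$

For $i\ne j$ we also have $|Y_i|\le e^{C\delta L}e^{-R\operatorname{Re}\zeta}$. This is immediate for $|\zeta|\le3\delta L$, and elsewhere it follows from $B^-Y_i=-e^{-R\zeta}(HX)_i$. Therefore

$$U_0:=B^+e^{-R\zeta}X+\sum_iY_i\Lambda_i$$

satisfies

$$HU_0=B^+e_j,\qquad\|U_0\|_E\le e^{C\delta L}e^{r_j\operatorname{Re}\zeta}.\tag{4.3}$$

*Step 2: the filter.* For $\operatorname{Re}s>-2L$, put

$$g(s):=\exp\big(-L\Phi(r^2(s+2L)/L^2)\big).$$

By (4.1), $|g|\le1$. Since $\operatorname{Re}\sqrt{s+2L}\ge\operatorname{Re}\zeta$, we also have $|g|\le e^{L-r\operatorname{Re}\zeta}$ on $\mathbb H$. Moreover, $g(Ls)\to e^{-r^2(s+2)/\pi}$ locally uniformly.

By (3.3) and (4.2), the product $B^+$ is holomorphic and bounded by $e^{96LS}$ for $\operatorname{Re}s>-2L$. Since $\beta_k(0)=1$, it tends to one there uniformly for $|s|\le CL$.

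Let $\Theta$ be $gB^+$ divided by its value at $s=0$; that value tends to $e^{-2r^2/\pi}$. Then $\Theta$ is real on the real axis, and

$$\Theta(Ls)\to e^{-r^2s/\pi}\quad\text{boundedly and locally uniformly on }\operatorname{Re}s>-2.\tag{4.4}$$

Let $U$ be $gU_0$ divided by the same value. By (4.3),

$$HU=\Theta e_j,\qquad\|U\|_E\le e^{(1+C\delta)L}e^{-(r-r_j)\operatorname{Re}\zeta}\quad\text{on }\mathbb H.$$

Invert the Laplace transform of $U$ along $\operatorname{Re}s=-\omega/2$ and take the real part. This gives a continuous $q$, zero for $t\le0$, with $\|q(t)\|_E\le e^{(1+C\delta)L}e^{-\omega t/2}$. Since the kernels $h_i$ are real, $\widehat{\mathcal L_iq}=\delta_{ij}\Theta$.

*Step 3: comparison with a delay.* Put $\tau_L:=-\Theta'(0)$. By (4.4), $L\tau_L\to r^2/\pi$, so $0<\tau_L<\tau$. The function

$$s^{-2}\big(\Theta(Ls)-e^{-L\tau_Ls}\big)$$

is holomorphic at zero and belongs to $H^2(\operatorname{Re}s>-1)$. Its norm tends to zero by (4.4) and dominated convergence. It is therefore the transform of a function $\mu$ on $(0,\infty)$ with $\|\mu\|_{L^1}\le\|e^t\mu\|_{L^2}\to0$.

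For $k(t):=L^{-1}\mu(Lt)$ we obtain $\mathcal L_jq=\delta_{\tau_L}+k''$ and $\|k\|_{L^1}=o(L^{-2})$. Translate $q$ and $k$ to the right by $\tau-\tau_L$. The theorem follows once $\delta$ is so small that $(1+C\delta)(1+\delta)^3<1+\eta$. □

## 5 Worst Perturbations and Optimal Forecasts

A regulator must now predict $f_j$ over a short time $\tau$. If it observes the state, it can use

$$\tilde f_j(t):=\int_\Omega p_j(\tau,x)y_1(t-\tau,x)\,dx,\qquad\text{for which }\|f_j-\tilde f_j\|_\infty\le\tau.\tag{5.1}$$

The bound follows from Duhamel's formula and (2.3). We show that with point sensors the best error is $(\gamma_N+o(1))\tau$.

**5.1. Lemma.** *(i) For each $\gamma<\gamma_N$, there is a compactly supported $Y\in\mathcal Y$ with bounded $Y_t$ and $D_x^2Y$ such that $\|Y_t-\Delta Y\|_\infty<1$ and $Y(1,0)>\gamma$.*

*(ii) With an absolute constant $c>0$, one has $\max\{2,c\sqrt N\}\le\gamma_N\le8+6\sqrt N$.*

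**Proof.** (i) Take $Y\in\mathcal Y$ with $Y(1,0)>\gamma$. Mollify it in time with a nonnegative kernel supported in a short interval $[0,\eta]$. This preserves both properties and makes $Y_t$, and hence $\Delta Y$, locally bounded. For a radial function, $NY_r/r$ is the mean of $\Delta Y$ over the ball of radius $r$. Thus $D_x^2Y$ is locally bounded too.

Put $\varrho:=(1+t^2+|x|^4)^{1/4}$. Then $|Y|\le C\varrho^2$, and interior estimates give $|\nabla Y|\le C\varrho$. Multiply $Y$ by $\chi(n^{-1}\log\varrho)$, where $\chi\in C_c^\infty(\mathbf R;[0,1])$ equals one near zero. This cutoff has gradient $O(n^{-1}\varrho^{-1})$, and its time derivative and Laplacian are $O(n^{-1}\varrho^{-2})$. The product therefore satisfies $|Y_t-\Delta Y|\le1+C/n$. Divide it by $1+2C/n$ and take $n$ large.

(ii) Let $p_0$ be the heat kernel of $\mathbf R^N$. The variance of the $\chi^2$ distribution gives $\|\partial_tp_0(t)\|_{L^1}\le\sqrt{2N}/(2t)$. By the semigroup property, $\|\partial_t^2p_0(t)\|_{L^1}\le2N/t^2$. For $Y$ as in (i), we have $Y(0,0)=Y(-1,0)=0$, and so

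$$Y(1,0)\le\int\|p_0(t+1)-2p_0(t)+p_0(t-1)\|_{L^1}dt\le4(2+\sqrt N)+\int_{1+\sqrt N}^\infty\frac{2N\,dt}{(t-1)^2}.$$

This is the upper bound.

The function $|x|^2/(2N)+2t^+$ belongs to $\mathcal Y$, so $\gamma_N\ge2$. For the other lower bound, put $\varsigma:=|x|^2/(2N)$. On radial functions, $\Delta=\partial_\varsigma+(2\varsigma/N)\partial_\varsigma^2$. Fix $\chi\in C_c^\infty(-1,1)$ with $\chi(0)=1$. Differentiation shows that $c\sqrt N\,\chi(t+\varsigma-1)\chi(\varsigma/\sqrt N)$ belongs to $\mathcal Y$ for a small absolute $c$. □

In the next two proofs we use affine coordinates in which $x_j=0$ and $a_{ik}(0)=\delta_{ik}$. The first result provides disturbances that build up near a sensor without being seen.

**5.2. Proposition.** *Fix $j$, $\gamma<\gamma_N$, and $t_1\in(0,T)$. For every small $\tau>0$, there is $w\in W_{ad}$ such that $f_1,\dots,f_m$ vanish on $[0,t_1]$ and $f_j(t_1+\tau)\ge\gamma\tau$.*

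**Proof.** Take $Y$ from Lemma 5.1(i) and put

$$y_1(t,x):=\tau Y\big((t-t_1)/\tau,\ x/\sqrt\tau\big),\qquad w:=(\partial_t+A)y_1.$$

For small $\tau$, the support of $y_1$ avoids $t=0$, the boundary, and the other points of $K$. The function $w$ differs from the rescaled $Y_t-\Delta Y$ by $O(\sqrt\tau)$, so $|w|\le1$. □

**5.3. Proposition.** *Fix $j$ and $\gamma>\gamma_N$. For every small $\tau>0$, there is a real $\mu\in C_c^\infty(\tau,\infty)$ such that $\|f_j-\mu*f_j\|_\infty\le\gamma\tau$ for all $w\in W_{ad}$.*

**Proof.** It suffices to show that the distance in $L^1(\mathbf R\times\Omega)$ from $p_j$ to the subspace of all such $\mu*p_j$ is less than $\gamma\tau$. Suppose that this fails along $\tau_n\to0$.

The Hahn–Banach theorem gives a function bounded by one that annihilates the translates $p_j(\cdot-t')$ for $t'\ge\tau_n$ and has pairing at least $\gamma\tau_n$ with $p_j$. Replace $t$ by $\tau_n-t$ in this function and call the result $w_n$. The bounded solution $y_n$ of $(\partial_t+A)y_n=w_n$ on $\mathbf R\times\Omega$, with zero boundary values, then satisfies

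$$y_n(t,0)=0\ \ (t\le0),\qquad y_n(\tau_n,0)\ge\gamma\tau_n.\tag{5.2}$$

Let $Q_r:=\{|t|<r^2,\ |x|<r\}$ and $p:=2(N+2)$. The $y_n$ are uniformly bounded. By interior estimates they are bounded in $W_p^{2,1}(Q_{r_0})$ for a fixed small $r_0$. Hence $y_n$ and $\nabla y_n$ are uniformly Hölder continuous with parabolic exponent $1/2$. Freezing the coefficients at the origin gives

$$(\partial_t-\Delta)y_n=w_n+\ell_n+g_n,\qquad\Big(\frac1{|Q_r|}\int_{Q_r}|g_n|^p\Big)^{1/p}\le Cr^{1/2}\quad(r\le r_0).\tag{5.3}$$

Here the constants $\ell_n$, which are the values of the lower-order terms at the origin, form a bounded sequence.

Let $v_n$ be the average of $y_n$ over rotations of $x$, plus $\ell_n|x|^2/(2N)$. The $v_n$ are radial and uniformly bounded, and they satisfy (5.2). They also satisfy (5.3) with $\ell_n$ removed and $w_n,g_n$ averaged. We claim that

$$\sup_{Q_r}|v_n|\le Cr^2\qquad\text{for }\sqrt{\tau_n}\le r\le r_0.\tag{5.4}$$

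Let $M_n$ be the maximum of $r^{-2}\sup_{Q_r}|v_n|$ on this interval, attained at $r_n$. Suppose that $M_n\to\infty$ along a subsequence. Then $r_n\to0$. The functions

$$v_n(r_n^2t,r_nx)/(M_nr_n^2)$$

have supremum norm one on $Q_1$ and are bounded by $R^2$ on $Q_R$ for $1\le R\le r_0/r_n$. Their images under $\partial_t-\Delta$ tend to zero in $L^p_{\rm loc}$.

A subsequence therefore converges locally uniformly to a nonzero radial caloric function that is $O(1+|t|+|x|^2)$. By Liouville's theorem, this function equals $c_0+c_1(t+|x|^2/(2N))$. It vanishes for $x=0$, $t\le0$, so it is zero. This contradiction proves (5.4).

By (5.3) and (5.4), a subsequence of $\tau_n^{-1}v_n(\tau_nt,\sqrt{\tau_n}x)$ converges locally uniformly to some $Y\in\mathcal Y$. Then (5.2) gives $Y(1,0)\ge\gamma>\gamma_N$, which is impossible. □

## 6 Minimax Regulators with State Constraints

It remains to combine the forecasts with the delay. Given $j$, $\eta\in(0,1)$, and a small $\tau$, take $q$ and $k$ from Theorem 4.2. Let $\phi$ be a standard even nonnegative mollifier, scaled to have support in $[-\eta\tau,\eta\tau]$.

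**6.1. Lemma.** *Fix $j$, $\eta$, $M>0$, and $\gamma\ge0$, and let $\tau$ be sufficiently small. Suppose that $f$ and $\tilde f$ are continuous, $f$ satisfies (2.4), $\tilde f=0$ for $t\le(1+\eta)\tau$, and $\|f-\tilde f\|_\infty\le\gamma(1+\eta)\tau$. Then*

$$u:=-q*\big[(\phi*\tilde f)(\cdot+\tau)\big]\tag{6.1}$$

*vanishes for $t\le0$, and $u(t)$ depends on $\tilde f$ only up to time $t+(1+\eta)\tau$. Moreover, $\mathcal L_iu=0$ for $i\ne j$, and*

$$\|f+\mathcal L_ju\|_\infty\le\big(\gamma(1+\eta)+M\eta\big)\tau,\qquad\|u\|_\infty\le2M\exp\frac{(1+\eta)\rho_j^2}{\pi\tau}.$$

**Proof.** Only the first estimate needs an argument. By Theorem 4.2,

$$f+\mathcal L_ju=(f-\phi*f)+\phi*(f-\tilde f)-k*\big[(\phi''*\tilde f)(\cdot+\tau)\big].$$

Since $\phi$ is even, (2.4) bounds the first term by $M\eta\tau/2$. The second is at most $\gamma(1+\eta)\tau$.

The function $\phi''$ is even, has mean zero, and has $L^1$ norm $O(\tau^{-2})$. Thus (2.4) and the bound on $f-\tilde f$ give $\|\phi''*\tilde f\|_\infty=O(1/\tau)$. As $\|k\|_{L^1}=o(\tau^2)$, the third term is $o(\tau)$, uniformly in $f$ and $\tilde f$. □

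**6.2. Theorem.** *Assume (H1)–(H3), let $0\le T_0<T\le\infty$, and let $\kappa$ be given by (1.1). Then, as $\varepsilon\to0$:*

*(i) $\varepsilon\log V_1(\varepsilon)\to\kappa$;*

*(ii) $\varepsilon\log V_2(\varepsilon)\to\gamma_N\kappa$;*

*(iii) $\varepsilon\log V_0(\varepsilon)\to\kappa$ if $T_0=0$, and $\varepsilon\log V_0(\varepsilon)\to0$ if $T_0>0$.*

*The limits in (i) and (ii) are unchanged if only linear time-invariant strategies are allowed. If $T<\infty$, all the limits are unchanged when controls are measured in $L^p(\Sigma)$, $1\le p\le\infty$.*

**Proof.** *Upper bounds.* Take $\gamma=1$ in (i) and any $\gamma>\gamma_N$ in (ii). With $M$ from Lemma 2.2 and $\eta\in(0,1)$, put

$$\tau_j:=\frac{\varepsilon b_j}{\gamma(1+\eta)+M\eta}.$$

Let $\tilde f_j$ be the forecast over the time $(1+\eta)\tau_j$, given by (5.1) in case (i) and by Proposition 5.3 in case (ii). Let $u$ be the sum over $j$ of the controls (6.1).

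This defines a linear time-invariant strategy. It is causal in case (i) and is a sensor strategy in case (ii). By Lemma 6.1, it enforces $|y(t,x_j)|\le\varepsilon b_j$ for all $t\ge0$, and

$$\limsup_{\varepsilon\to0}\varepsilon\log\sup_w\|u\|_\infty\le(1+\eta)\big(\gamma(1+\eta)+M\eta\big)\kappa.$$

Let $\eta\to0$, and in (ii) let $\gamma\downarrow\gamma_N$. Since $V_0\le V_1$, this also gives the upper bound in (iii) for $T_0=0$.

If $T_0>0$, choose a smooth $\chi$ equal to zero for $t\le T_0/2$ and to one for $t\ge T_0$. The functions $\chi f_j$ satisfy (2.4) with a larger $M$. When $w$ is known in advance, we may apply Lemma 6.1 with $f=\tilde f=\chi f_j$ and $\gamma=0$. This gives $\limsup\varepsilon\log V_0\le0$.

*Lower bounds.* Choose $j$ attaining the maximum in (1.1). Take $\gamma<1$ in case (i) and $\gamma<\gamma_N$ in case (ii). Suppose that, along a sequence $\varepsilon\to0$, there are feasible strategies $\mathcal U$ of the relevant class with cost at most $e^{\kappa'/\varepsilon}$, where $\kappa'>0$. Fix $\kappa''>\kappa'$ and $T_0<t_1<t_1+\theta<T$, and put

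$$L:=\kappa''/\varepsilon,\qquad t_*:=\rho_j^2/\pi,\qquad\tau:=t_*/L.$$

In case (i), let $w$ equal zero before $t_1$ and one afterwards. In case (ii), take $w$ from Proposition 5.2. In both cases $f_j$ vanishes up to $t_1$, and $f_j(t_1+\tau)\ge\gamma\tau$ for small $\varepsilon$.

The strategy cannot distinguish $w$ from $-w$ before $t_1$. Hence $u:=\frac12(\mathcal Uw-\mathcal U(-w))$ vanishes before $t_1$. Its $L^1$ norm on $(t_1,t_1+\theta)\times\Gamma$ is at most $e^L$ for small $\varepsilon$. Put

$$Z_\varepsilon(t):=Lf_j(t_1+t/L),\qquad v_\varepsilon(t):=L(\mathcal L_ju)(t_1+t/L).$$

Feasibility for $w$ and for $-w$ gives

$$|Z_\varepsilon+v_\varepsilon|\le\kappa''b_j\qquad\text{on }[0,\theta L].\tag{6.2}$$

The functions $Z_\varepsilon$ vanish for $t\le0$ and satisfy the second inequality in (2.4). Applying it at the origin gives $|Z_\varepsilon(t)|\le Mt$ for $t>0$. Consequently they have a common modulus of continuity $O(h\log(1/h))$ on bounded intervals [18]. A subsequence converges locally uniformly to a continuous $Z$ with $Z(t_*)\ge\gamma t_*$.

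By (6.2), $|v_\varepsilon(t)|\le C(1+t)$ on $[0,\theta L]$. Proposition 4.1 shows that $v_\varepsilon\to0$ weakly-star on $(0,t_*)$. Passing to the limit in (6.2), we obtain $|Z|\le\kappa''b_j$ on $[0,t_*]$. Thus

$$\kappa''\ge\gamma t_*/b_j=\gamma\kappa.$$

Letting $\kappa''\downarrow\kappa'$ and letting $\gamma$ increase to $1$ or to $\gamma_N$ proves the lower bounds in (i) and (ii).

If $T_0=0$, the argument for (i) works with $t_1=0$. It then needs no causality, so it applies to $V_0$. If $T_0>0$, the disturbance $w\equiv1$ gives $f_j(T_0)>0$, while $|\mathcal L_ju(T_0)|\le C\|u\|_{L^1((0,T_0)\times\Gamma)}$. Hence $V_0$ stays bounded away from zero, which completes (iii).

The lower bounds used only $L^1$ norms on bounded time intervals, and the upper bounds hold in $L^\infty$. This proves the last assertion. □

**6.3. Remark.** The factor $\gamma_N$ is caused by the distributed disturbances of [13]. Suppose instead that $w$ depends only on time, as in [10–12]. Then $f_1$ is the convolution of $w$ with $\|p_1(\cdot)\|_{L^1}$, and by Titchmarsh's theorem the past of $f_1$ determines the past of $w$. Causal and sensor strategies therefore coincide. The lower bound in (i) used only such disturbances, so both classes have exponent $\kappa$. Allowing the disturbance to vary in space thus leaves the exponent for state feedback unchanged and at least doubles it for point sensors.

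## REFERENCES

1. Alessandrini G, Rondi L, Rosset E, Vessella S (2009) The stability for the Cauchy problem for elliptic equations. Inverse Problems 25: 123004

2. Apraiz J, Bárcena-Petisco JA, Muñoz-Matute J (2026) Tracking controllability on moving targets for parabolic equations. arXiv:2603.28449

3. Bárcena-Petisco JA, Zuazua E (2023) Tracking controllability for the heat equation. arXiv:2310.00314

4. Davron L, Lissy P (2025) Exact output tracking for the one-dimensional heat equation and applications to the interpolation problem in Gevrey classes of order 2. arXiv:2511.07326

5. Freudenberg JS, Looze DP (1985) Right half plane poles and zeros and design tradeoffs in feedback systems. IEEE Trans Automat Control 30: 555–565

6. Garnett JB (1981) Bounded Analytic Functions. Academic Press, New York

7. Katchalov A, Kurylev Y, Lassas M (2001) Inverse Boundary Spectral Problems. Chapman & Hall/CRC, Boca Raton

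8. Liu Y, Wu W (2027) Sharp trackable spaces and profiles for exact output tracking of Grushin-type parabolic equations. arXiv:2612.48336

9. Micchelli CA, Rivlin TJ (1977) A survey of optimal recovery. In: Optimal Estimation in Approximation Theory: 1–54. Plenum, New York

10. Mordukhovich BS (1990) Minimax design for a class of distributed control systems. Autom Remote Control 50: 1333–1340

11. Mordukhovich BS (2011) Optimal control and feedback design of state-constrained parabolic systems in uncertainty conditions. Appl Anal 90: 1075–1109

12. Mordukhovich BS, Seidman TI (2007) Asymmetric games for convolution systems with applications to feedback control of constrained parabolic equations. J Math Anal Appl 333: 401–415

13. Mordukhovich BS, Zhang K (1995) Minimax control of constrained parabolic systems. Working Paper WP-95-70, IIASA, Laxenburg. See also Appl Math Optim 36 (1997): 323–360

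14. Ouhabaz EM (2005) Analysis of Heat Equations on Domains. Princeton University Press, Princeton

15. Smith OJM (1957) Closer control of loops with dead time. Chem Eng Progress 53: 217–219

16. Tataru D (1995) Unique continuation for solutions to PDE's; between Hörmander's theorem and Holmgren's theorem. Comm Partial Differential Equations 20: 855–884

17. Treil S, Wick BD (2005) The matrix-valued $H^p$ corona problem in the disk and polydisk. J Funct Anal 226: 138–172

18. Zygmund A (1945) Smooth functions. Duke Math J 12: 47–76
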